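# The Distortion-Cost Region of Semantic Encoding for Languages with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Cao and Gündüz proved that the distortion-cost region of semantic encoding is a polygon when one meaning is sent to one memoryless receiver. We extend their theorem to sequences of meanings, several receivers, and finite-state languages. Alphabets are finite, the context is determined by the transmitted messages, and the context graph is strongly connected and aperiodic. For every stationary ergodic source, the region is the closed convex hull of countably many Minkowski sums of polytopes. With one receiver, its boundary consists of countably many line segments and a set of length zero. For irreducible Markov sources and any finite number of receivers, no closure is needed, the extreme points have Hausdorff dimension zero, and each point of the region is approached exponentially fast in the encoder's look-ahead. Examples show that the extreme points can be uncountable for an i.i.d. source and can have dimension one for an ergodic source. Without ergodicity, or when the context depends on channel noise, the boundary can contain a parabolic arc.

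## I. Introduction

### A. What changes when a language has memory?

Classical source coding lets the designer choose both ends of a link. In the language exploitation problem of Shao, Cao and Gündüz [1], the receiver's interpretation is given, and the transmitter must work with it. Expressing a meaning $w$ by a message $s$ has a cost $\ell(s)$ and an expected distortion $\varphi(w,s)$. The main theorem of [1], its Theorem IV.2, says that the achievable pairs of average cost and distortion form a polygon, whose vertices are found by a greedy choice of slopes. We call it the *polygon theorem*.

That theorem concerns a message interpreted in isolation. Two familiar situations fall outside it.

**Example 1 (Context).** A listener understands "bank" differently after "river" and after "loan". An expensive word now may allow a cheap, unambiguous word later.

**Example 2 (Syntax).** A speaker who begins with "either" is committed to a later "or". The best opening depends on meanings that have not yet been expressed.

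### B. The fundamental problem

In both situations, successive meanings must be encoded jointly.

**Problem 1.** What is the distortion-cost region of a language with memory, and does its boundary remain piecewise linear?

Applying the polygon theorem to long blocks gives a sequence of polygons. This does not answer the question, since every planar convex body is a limit of polygons. Indeed, Section V gives simple communication models in which the limit is curved.

### C. Contributions and roadmap

We answer Problem 1 for the finite-state languages of Definition III.1.

- For every stationary ergodic source, we characterize the region. With one receiver, the boundary is piecewise linear outside a set of length zero (Theorem IV.2). The one-context case of the characterization is the polygon theorem.
- For irreducible Markov sources and any finite number of receivers, the faces of dimension at most $k$ form a set of Hausdorff dimension at most $k$, as for a polytope. We also restrict the possible slopes for one receiver and prove exponential convergence in the look-ahead (Theorem IV.3).
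- We show that the conclusions about length and dimension cannot be strengthened to countability, and that the look-ahead loss need not decay faster than exponentially.

*Roadmap.* Section II reviews earlier work, and Section III sets up the model. Section IV states the results. Section V gives the examples, Section VI lists open questions, and Section VII concludes. The general proofs are in the appendices.

## II. Related Works

### A. Language exploitation

Multiple transmissions and broadcast are both proposed as extensions in [1, Section VII]. Lahoud and Khawam [2] consider an i.i.d. sequence of meanings encoded one at a time, and study how quickly a receiver learns its distribution. Their model has no context and does not address the shape of the region.

### B. Optimal paths in a random trellis

For one fixed weighting of cost and distortion, our problem is a shortest-path problem in a random trellis. Kieffer and Liao [3] compute its value for an i.i.d. source and Hamming distortion, under the same graph assumption as ours. In general, the value is a min-plus Lyapunov exponent. Mairesse [4] studies such products under a memory loss condition. Merlet proves that this condition is generic [5], and treats i.i.d. products without it by using idempotents of minimal rank [6].

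Two known ideas underlie our construction. One is to split an optimal path at recognizable source words, as with the barriers of Lember and Koloydenko [7] and Lember and Sova [8]. The other is to track several paths that are permuted between such words. It comes from the theory of magic words and degree in symbolic dynamics [9, Section 9.1], [10].

When there is only one meaning, our region is the rotation set of a finite graph, which is a polytope [11]. Optimization over invariant measures with a prescribed factor is covered by the framework of Guo and McGoff [12]. Optimal path costs with infinitely many breakpoints are known for disordered spin chains [13] and first-passage percolation [14].

To our knowledge, none of these works shows that the breakpoints account for the entire change of slope for every strongly connected aperiodic graph and every ergodic source on a finite alphabet. We prove this without a memory loss, genericity or rationality assumption. We are also not aware of an earlier version of the dimension bound for several criteria.

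## III. Problem Formulation

Let $\mathcal W$ and $\mathcal S$ be finite sets of meanings and messages. The source $W=(W_t)_{t\in\mathbb Z}$ is a stationary process on $\mathcal W$. There are $J\ge1$ receivers.

**Definition III.1 (Finite-state language).** A finite-state language has a set $\mathcal X$ of $K<\infty$ contexts and a set $\mathcal E\subseteq\mathcal X\times\mathcal S$ of legal *moves*. A move $e=(x,s)$ leads from $x$ to a context $f(x,s)$ and has cost $\ell(e)$. If the intended meaning is $w$, it causes expected distortion $\varphi_j(w,e)$ at receiver $j$. A *path* is a sequence of consecutive moves.

We require the context graph to be strongly connected and aperiodic. Equivalently, for some $\tau\ge1$, every context can be reached from every context in exactly $\tau$ moves.

The model allows noisy channels. Suppose that the channel $c$ is memoryless and the receiver interprets its last $m+1$ received messages through $q$. Take the context to be the previous $m$ transmitted messages, and put
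$$
\varphi(w,s_{-m},\dots,s_0)=\sum_{\hat s_{-m},\dots,\hat s_0,\hat w}\ \prod_{i=-m}^{0}c(\hat s_i|s_i)\;q(\hat w|\hat s_{-m},\dots,\hat s_0)\,d(w,\hat w).
$$
The case $m=0$ is the model of [1].

Write
$$
g(w,e)=\big(\ell(e),\varphi_1(w,e),\dots,\varphi_J(w,e)\big),\qquad g_{\max}=\max_{w,e}\|g(w,e)\|.
$$
A path $\gamma=e_1\cdots e_n$ over a word $u=w_1\cdots w_n$ has the *vector* $g(u,\gamma)=\sum_t g(w_t,e_t)$.

**Definition III.2 (The distortion-cost region).** An encoder of length $n$ maps $W_1\cdots W_n$, possibly at random, to a path from a fixed initial context. Its *performance* is $\frac1n\mathbb E\sum_t g(W_t,e_t)$. The region $R$ consists of all limits of performances of encoders whose lengths tend to infinity. An encoder has *look-ahead* $k$ if $e_t$ depends only on $W_1,\dots,W_{t+k}$ and independent randomness.

**Definition III.3 (Stationary schemes).** A stationary scheme is a jointly stationary process $(W_t,e_t)_{t\in\mathbb Z}$ in which $W$ is the source and $(e_t)$ is a path. Its performance is $\mathbb E\,g(W_1,e_1)$.

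**Proposition III.1.** *The region $R$ is the set of performances of stationary schemes. It is compact and convex.*

*Proof.* See Appendix A. ∎

A point of $R$ is *exposed* if it is the unique minimizer of a linear function on $R$. An *edge* is a one-dimensional face. *Length* means one-dimensional Hausdorff measure. For $J=1$, we write points as $(L,D)$. We use [15] for standard facts about convex sets.

## IV. Semantic Encoding with Memory

Throughout this section, the source is stationary and ergodic.

### A. Phrase encoding

Fix words $a,b$, possibly empty, such that $ab$ has positive probability. A time $t$ is a *cut* if
$$
W_{t-|a|+1}\cdots W_{t+|b|}=ab .
$$
By ergodicity, cuts almost surely occur infinitely often in both directions. If $t<t'$ are consecutive cuts, the word $W_{t+1}\cdots W_{t'}$ is a *phrase*.

Let $\mu(u)$ be the probability that $0$ is a cut and the phrase following it is $u$. We consider only phrases with $\mu(u)>0$. Every position belongs to exactly one phrase, so
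$$
\sum_u |u|\,\mu(u)=1. \tag{1}
$$

An optimal encoder need not return to the same context at every cut. We therefore allow a set of contexts.

**Definition IV.1 (Bundles and anchors).** Let $\emptyset\ne\mathcal C\subseteq\mathcal X$. A *$\mathcal C$-bundle* over $u$ is a family $\beta=(\beta_x)_{x\in\mathcal C}$ of paths over $u$ such that $\beta_x$ starts at $x$ and the final contexts form a permutation of $\mathcal C$. Put
$$
\bar g(u,\beta)=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}g(u,\beta_x).
$$
The triple $\alpha=(a,b,\mathcal C)$ is an *anchor* if every phrase has a $\mathcal C$-bundle.

There are at most countably many anchors.

**Definition IV.2 (Phrase codes).** A phrase code for $\alpha$ assigns a bundle $\beta^u$ to each phrase $u$. Concatenating these bundles along $W$ gives $|\mathcal C|$ two-sided paths, and the code follows one of them chosen uniformly. The *phrase region* of $\alpha$ is the Minkowski sum
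$$
R_\alpha=\sum_u\mu(u)\,\Pi_u,\qquad
\Pi_u=\operatorname{conv}\{\bar g(u,\beta):\beta\text{ is a }\mathcal C\text{-bundle over }u\}. \tag{2}
$$

**Proposition IV.1.** *A phrase code is a stationary scheme with performance $\sum_u\mu(u)\bar g(u,\beta^u)$. The set $R_\alpha$ is compact and convex, each of its extreme points is the performance of a phrase code, and $R_\alpha\subseteq R$.*

*Proof.* See Appendix A. ∎

For $J=1$, the lower boundary of $R_\alpha$ is obtained by arranging the lower edges of the polygons $\mu(u)\Pi_u$ in order of slope. The upper boundary is obtained likewise. This is the greedy rule of [1], with phrases in place of meanings.

### B. Characterizing the region

**Theorem IV.2 (Ergodic sources).** *Consider a finite-state language and a stationary ergodic source.*

1. *For every $J$, each exposed point of $R$ is the performance of a phrase code, and*
$$
R=\overline{\operatorname{conv}}\ \bigcup_\alpha R_\alpha. \tag{3}
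$$
2. *For $J=1$, the extreme points of $R$ have length zero. Thus the boundary of $R$ is the union of at most countably many line segments and a set of length zero.*

*Proof.* See Appendices B and C. ∎

In particular, the derivative of $\lambda\mapsto\min_{(L,D)\in R}(D+\lambda L)$ is a pure jump function.

**Remark 1 (The polygon theorem).** Let $K=1$, and let $p$ be the law of $W_1$. Proposition III.1 gives
$$
R=\sum_w p(w)\operatorname{conv}\{g(w,e):e\in\mathcal E\}.
$$
This is (2) with $a$ and $b$ empty. The sum is finite, and for $J=1$ sorting its edges gives the polygon of [1].

**Theorem IV.3 (Markov sources).** *Consider a finite-state language, any finite $J$, and a stationary irreducible Markov source, for example an i.i.d. source.*

1. *Every extreme point of $R$ is the performance of a phrase code. Hence $R=\operatorname{conv}\bigcup_\alpha R_\alpha$.*
2. *For every integer $k\ge0$, the union of the faces of $R$ of dimension at most $k$ has Hausdorff dimension at most $k$. In particular, the extreme points have dimension zero. If $R$ has interior, its $J$-dimensional faces cover its boundary apart from a set of dimension at most $J-1$.*
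3. *For $J=1$, every edge is parallel to a nonzero integer combination of the vectors $g(w,e)-g(w,e')$. If costs and expected distortions are rational, all finite slopes are therefore rational, whatever the source probabilities.*
4. *For every $v\in R$, there are $c_v<\infty$ and $\rho_v\in(0,1)$ such that, for each $k$, encoders with look-ahead $k$ achieve performance within $c_v\rho_v^k+o(1)$ of $v$ as the length tends to infinity.*

*Proof.* See Appendix D. ∎

## V. Languages with Memory: Examples

### A. A language with two contexts

Let $\mathcal W=\{A,B,\#\}$ and $\mathcal S=\mathcal X=\{0,1\}$. All moves are legal, and the context is the previous message. Set
$$
\ell(x,s)=s,\qquad
\varphi(w,(x,s))=(1-s)\mathbf 1\{w=A\}+\mathbf 1\{w\ne\#\}\mathbf 1\{x\ne s\}.
$$
Up to an affine change of the distortion axis, this is Hamming distortion: let the receiver output each $w$ with probability $(2-\varphi(w,(x,s)))/6$, and an erasure otherwise.

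A *sentence* runs from one $\#$ up to, but not including, the next. The context is irrelevant when the meaning is $\#$, so sentences can be encoded separately. If $\#$ recurs almost surely, Proposition III.1 gives
$$
R=\sum_u\nu(u)Q_u. \tag{4}
$$
Here $\nu(u)$ is the frequency of the sentence $u$, and $Q_u$ is the convex hull of the vectors of its encodings.

Consider a sentence of length $n$ with $N_A$ occurrences of $A$. Let $h_t$ be $\lambda t$ minus the number of $A$'s among its first $t$ letters. Summation by parts gives
$$
D_{\rm tot}+\lambda L_{\rm tot}
=N_A+s_nh_n+\sum_{t<n}\Big(h_t(s_t-s_{t+1})+|s_t-s_{t+1}|\Big). \tag{5}
$$

For a rational $\lambda\in(0,1)$ with denominator $n$, define a sentence $u_\lambda$ of length $n$. Its first letter is $\#$. Its $t$-th letter, for $t\ge2$, is $A$ if $\lfloor t\lambda\rfloor>\lfloor(t-1)\lambda\rfloor$, and is $B$ otherwise.

For this sentence, $0\le h_t<1$ and $h_n=0$. The minimizers of (5) are therefore exactly the two constant strings. Their costs are $0$ and $n$, so the lower boundary of $Q_{u_\lambda}$ is a single edge of slope $-\lambda$.

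**Example 3 (Uncountably many extreme points).** Let the source be i.i.d. and uniform. Every $u_\lambda$ has positive frequency, so by (4), $R$ has an edge of every rational slope in $(-1,0)$. For each irrational $\lambda\in(0,1)$, choose an extreme point minimizing $D+\lambda L$. Any two of these points are separated by an edge of intermediate slope. Thus "dimension zero" in Theorem IV.3 cannot be replaced by "countable".

This example also bounds the benefit of look-ahead $k$. Take $\lambda=1/2$, let $n\in\{k+1,k+2\}$ be even, and let $u=\#A(BA)^{n/2-1}$. By (5), starting with $s_1=0$ loses at least $1/2$ on the sentence $uA$. Starting with $s_1=1$ loses at least $1/2$ on $uB$.

Each of these sentences has frequency $3^{-n-2}$, and the encoder cannot distinguish them when choosing $s_1$. Its limiting value of $D+L/2$ therefore exceeds the minimum by at least $\frac12 3^{-k-4}$. The exponential order in Theorem IV.3 is sharp.

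**Example 4 (Extreme points of dimension one).** For $\lambda=i/2^j\in(0,1)$ with $i$ odd, put
$$
m(\lambda)=\frac{2^{1-j}}{j(j+1)}.
$$
These numbers sum to one. Concatenate independent sentences, choosing $u_\lambda$ with probability proportional to $m(\lambda)/2^j$. The mean length is finite, and the stationary version of this renewal source is ergodic.

By (4), the lower edges of $R$ have slopes $-\lambda$ and horizontal lengths $m(\lambda)$. Remove their interiors from the cost interval $[0,1]$, one level $j$ at a time. After level $j$, there remain $2^j$ intervals, each of length $2^{-j}/(j+1)$.

Give each of these intervals mass $2^{-j}$. In the limiting measure, an interval of small length $\delta$ has mass $O(\delta\log(1/\delta))$. The remaining Cantor set thus has Hausdorff dimension one, by the mass distribution principle. It is a projection of extreme points of $R$. Hence "length zero" in Theorem IV.2 cannot be replaced by "dimension less than one".

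### B. The role of the assumptions

**Example 5 (A nonergodic source).** Keep the same language. Draw $\kappa,\omega$ independently and uniformly from $[0,1)$. Set $W_t=A$ if $\lfloor\omega+t\kappa\rfloor>\lfloor\omega+(t-1)\kappa\rfloor$, and $W_t=B$ otherwise. This source is stationary.

With $\kappa$ in place of $\lambda$, all $|h_t|<1$. The calculation in (5) gives $D_{\rm tot}+\kappa L_{\rm tot}\ge n\kappa-2$ on a block of length $n$. Since $0\le L_{\rm tot}\le n$,
$$
D_{\rm tot}+\lambda L_{\rm tot}\ge n\min(\kappa,\lambda)-2 .
$$
The better constant string attains this bound up to $O(1)$. Averaging over $\kappa$ gives $\min_R(D+\lambda L)=\lambda-\lambda^2/2$ for $0\le\lambda\le1$. The lower boundary is therefore the parabola $D=(1-L)^2/2$.

**Example 6 (A context that depends on noise).** Let $W_t$ be independent uniform signs, and let $s_t\in\{0,1\}$ have cost $s_t$. The channel erases each message independently with probability $1/2$. The receiver outputs $+1$ if the last unerased message is $1$, and $-1$ otherwise. It stores one bit, but that bit is not determined by the transmitted messages.

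Given the source and messages, the expected number of errors is, up to an additive error of at most one,
$$
\sum_{t=1}^n\mathbf 1\{W_t=+1\}-\sum_{i=1}^n s_iY_i,
\qquad Y_i=\sum_{t\ge i}2^{-(t-i+1)}W_t .
$$
Each $Y_i$ is uniform on $[-1,1]$. Asymptotically, $D+\lambda L$ is minimized by sending $1$ exactly when $Y_i>\lambda$. For $|\lambda|\le1$, this gives $L=(1-\lambda)/2$ and $D=\frac12-\frac14(1-\lambda^2)$. The lower boundary is the parabola $D=\frac12-L(1-L)$.

**Example 7 (The closure in (3) is needed).** Let $Y_t$ be i.i.d. Bernoulli$(1/3)$, and let $W_t=Y_t\oplus Y_{t-1}$. Use binary messages, the previous message $x$ as context, cost $s$, and distortion $\mathbf 1\{x\oplus s\ne w\}$.

A stationary scheme with $D=0$ sends either $Y$ or its complement. Hence $(1/3,0)$ is extreme, and attaining it requires sending $Y$ almost surely. A phrase code doing so would have $|\mathcal C|=1$, so $Y_t$ would take the same value at every cut. This is impossible: a finite pattern of $Y$ and its complement both have positive probability and produce the same word $ab$. By Proposition IV.1, this extreme point belongs to no $R_\alpha$.

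## VI. Extension

Two questions are left open. First, the proofs give no bound on the length of the anchor needed for a given point and no procedure for finding it. The constants $c_v,\rho_v$ are accordingly not explicit. Second, for several receivers and a non-Markov ergodic source, we prove (3), but we do not prove that almost every boundary point lies in a $J$-dimensional face.

## VII. Conclusion

For a finite-state language, an ergodic source and one receiver, memory can create infinitely many edges, but those edges still account for the full length of the boundary. Phrases take over the role that single meanings play in the polygon theorem. For irreducible Markov sources, mixtures of phrase codes attain the whole region for any finite number of receivers.

## Appendix A. Proofs of Propositions III.1 and IV.1

*Proof of Proposition III.1.* The laws of stationary schemes form a convex, weakly compact set, on which performance is continuous and affine. It remains to identify their performances with $R$.

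Given a stationary scheme, draw $e_1,\dots,e_n$ from its conditional law given $W_1,\dots,W_n$. Replace the first $\tau$ moves so that the path begins at the prescribed context and rejoins the original path at time $\tau$. The performance changes by at most $2\tau g_{\max}/n$.

Conversely, take encoders whose performances converge to $v$. Extend the output of the length-$n$ encoder by a fixed symbol of $\mathcal E$ outside $[1,n]$. Average the shifts of its joint law with $W$ by $0,\dots,n-1$. The resulting law has the correct source marginal, and its expectation of $g(W_1,e_1)$ is the encoder's performance.

Any weak subsequential limit is stationary. At any fixed position, consecutive moves fail to connect with probability $O(1/n)$, so the limit is supported on paths. It is a stationary scheme with performance $v$. ∎

*Proof of Proposition IV.1.* The family of concatenated paths commutes with the shift, so choosing one uniformly gives a stationary scheme. For $1\le i\le|u|$, time $1$ is the $i$-th position of a phrase $u$ with probability $\mu(u)$. Given $W$, the context at the start of that phrase is uniform on $\mathcal C$. Summing over $i$ and $u$ gives the performance formula.

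Points of $\Pi_u$ have norm at most $|u|g_{\max}$. By (1), the sum (2) converges uniformly, so $R_\alpha$ is compact and convex. If $\sum_u\mu(u)y_u$ is extreme, with $y_u\in\Pi_u$, then every $y_u$ is a vertex of $\Pi_u$. Each $y_u$ is thus the vector of a bundle, and the point is the performance of a phrase code. Convexity of $R$ now gives $R_\alpha\subseteq R$. ∎

## Appendix B. Properties of Optimal Paths

The source is stationary and ergodic in this appendix. Fix an ordered basis $\theta_1,\dots,\theta_{J+1}$ of $\mathbb R^{J+1}$. Write $y\prec y'$ if the first nonzero number $\theta_i\cdot(y'-y)$ is positive. This total order respects addition and positive scaling. Since $R$ is compact, it has a least point.

Also fix an order on $\mathcal E$. Compare paths over the same word first by their vectors, and then in dictionary order. A path is *canonical* if it is least among the paths over that word with the same endpoints.

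Every subpath of a canonical path is canonical, since improving a subpath improves the whole path. A *rail* of $W$ is a two-sided path all of whose finite subpaths are canonical.

**Lemma B.1.** *Any two canonical paths $\gamma,\gamma'$ over the same word $u$ satisfy*
$$
|\theta_1\cdot(g(u,\gamma)-g(u,\gamma'))|\le4\tau g_{\max}\|\theta_1\|.
$$

*Proof.* This is immediate if $|u|<2\tau$. Otherwise, change the first and last $\tau$ moves of $\gamma'$ to give it the endpoints of $\gamma$. Its vector changes by at most $4\tau g_{\max}$ in norm. Compare the new path with $\gamma$, and then exchange the roles of the two paths. ∎

**Lemma B.2.** *There is an anchor $(a,b,\mathcal C)$, with $a,b$ nonempty, such that almost surely there are exactly $|\mathcal C|$ rails and they occupy all the contexts of $\mathcal C$ at every cut.*

*Proof.* Rails exist by a diagonal argument applied to canonical paths over longer and longer intervals. There are at most $K^2$ rails. Otherwise, on a sufficiently long interval, two would have distinct restrictions with the same endpoints. The events used below are measurable, since projections of Borel sets with finite fibres are Borel.

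If two rails share a context at two times, they agree between those times. The meeting times of two distinct rails therefore form an interval other than $\mathbb Z$. If this interval is nonempty, it has a finite endpoint.

Let $T(W)$ be the set of all such endpoints, over all pairs of rails. Then
$$
\sum_{t\in\mathbb Z}\Pr\{t\in T(W)\}=\mathbb E|T(W)|\le K^4.
$$
By stationarity, the summands are equal, so they vanish. Distinct rails almost surely never meet. By ergodicity, their number is almost surely a constant $r$.

Let $\mathcal C_n(W)$ be the set of contexts visited at time $0$ by canonical paths over $W_{-n+1}\cdots W_n$. These sets decrease with $n$. By a diagonal argument, their intersection is the set of contexts visited by rails at time $0$. Thus, almost surely, $|\mathcal C_n(W)|=r$ for all large $n$.

Consequently, some word $ab$ of positive probability, with $|a|=|b|=n\ge1$, gives a set $\mathcal C_n=\mathcal C$ of size $r$. At every occurrence of this word, the $r$ disjoint rails pass through $\mathcal C$, and so occupy all of it. Between cuts they form a $\mathcal C$-bundle. Hence $(a,b,\mathcal C)$ is an anchor. ∎

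**Lemma B.3.** *Almost surely, the bundle formed by the rails over a phrase depends only on that phrase. The rails are therefore the paths of a phrase code.*

*Proof.* Put $r=|\mathcal C|$. Suppose that bundles $\beta$ and $\beta'$ both occur over a phrase $u$ with positive probability. By ergodicity, each occurs infinitely often.

In a typical realization, choose $r!$ occurrences of $(u,\beta)$, ending at cuts $t_1<\dots<t_{r!}$. Let $t_0$ be the start of the first. For $0\le j\le r!$, replace $\beta$ by $\beta'$ in the first $j$ occurrences, and let $\sigma_j$ be the resulting permutation of $\mathcal C$ from time $t_0$ to time $t_{r!}$.

There are $i<j$ with $\sigma_i=\sigma_j$. These two compositions have the same factors before $t_i$ and after $t_j$. Cancelling them shows that replacing occurrences $i+1,\dots,j$ leaves the permutation across $[t_i,t_j]$ unchanged.

Let $z$ be the source word across this interval. For $x\in\mathcal C$, let $\gamma_x$ be the rail segment starting at $x$, and let $\gamma'_x$ be the modified path starting at $x$. They have the same endpoints, so
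$$
g(z,\gamma_x)\preceq g(z,\gamma'_x). \tag{6}
$$
Sum over $x$. The contributions of the unchanged bundles cancel, leaving
$$
(j-i)\,r\,\bar g(u,\beta)\preceq(j-i)\,r\,\bar g(u,\beta').
$$
Exchanging $\beta$ and $\beta'$ gives $\bar g(u,\beta)=\bar g(u,\beta')$. Every inequality in (6) is therefore an equality.

It follows that $\gamma_x$ is no later than $\gamma'_x$ in dictionary order. The two paths agree until the first modified occurrence. As $x$ varies, their context $y$ at the start of that occurrence ranges over all of $\mathcal C$. Hence $\beta_y$ is no later than $\beta'_y$ for every $y$. By symmetry, $\beta=\beta'$.

There are only countably many pairs $(u,\beta)$, so almost surely no pair of probability zero ever occurs. ∎

**Lemma B.4.** *The least point $v$ of $R$ is the performance of a stationary scheme whose path is almost surely a rail.*

*Proof.* Start with any stationary scheme of performance $v$. Divide time into blocks of length $n$, with an independent uniform offset. In each block, substitute the canonical path with the same endpoints. This gives a stationary scheme with some performance $v_n\in R$.

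The change in a block's vector takes finitely many values, all $\preceq0$. Hence $v_n\preceq v$, and so $v_n=v$. A fixed interval of length $m$ lies within one block with probability at least $1-m/n$, in which case its path is canonical. Any weak subsequential limit of these schemes has the required properties. ∎

## Appendix C. Proof of Theorem IV.2

*Part 1.* Let $v$ be exposed by $\theta_1\ne0$, and extend $\theta_1$ to a basis. Then $v$ is the least point of $R$. Let $v'$ be the performance of the phrase code in Lemma B.3.

That code and the scheme in Lemma B.4 both follow rails of the same source. Applying Lemma B.1 over $n$ consecutive meanings and taking expectations gives
$$
n\,|\theta_1\cdot(v-v')|\le4\tau g_{\max}\|\theta_1\|\qquad\text{for every }n.
$$
Thus $v'$ also minimizes $\theta_1$ on $R$, and $v'=v$.

By Straszewicz's theorem [15], a compact convex subset of Euclidean space is the closed convex hull of its exposed points. Together with $R_\alpha\subseteq R$, this proves (3).

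*Part 2.* We first show that the extreme points of each $R_\alpha$ have length zero. This is trivial if $R_\alpha$ has empty interior, so assume otherwise.

The perimeter of a planar compact convex set is Minkowski additive and continuous in the Hausdorff metric, where a segment has perimeter twice its length [15]. Hence
$$
\operatorname{per}(R_\alpha)=\sum_u\mu(u)\operatorname{per}(\Pi_u). \tag{7}
$$
For each unit normal, the corresponding face of $R_\alpha$ is the weighted sum of the corresponding faces of the $\Pi_u$. These faces are parallel segments or points, so their lengths add.

Sum over the countably many edge normals of the polygons $\Pi_u$. The total length of the edges of $R_\alpha$ is then the right side of (7). Their relative interiors thus have full length in the boundary, and they contain no extreme points. This proves the claim for $R_\alpha$.

By Part 1, each exposed point of $R$ belongs to some $R_\alpha$. Since $R_\alpha\subseteq R$, it is extreme in $R_\alpha$. There are countably many anchors, so the exposed points of $R$ have length zero.

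Every other extreme point of the planar set $R$ is an endpoint of an edge, and there are at most countably many edges. Finally, every boundary point that is not extreme lies on an edge. ∎

## Appendix D. Proof of Theorem IV.3

Consider an anchor with $a,b$ nonempty. The windows $W_{t-|a|+1}\cdots W_{t+|b|}$ of positive probability form a finite irreducible Markov chain, and the cuts are its visits to $ab$. By the strong Markov property, the phrases following the first nonnegative cut are i.i.d., with law proportional to $\mu$.

Return times in a finite irreducible chain have exponential tails. Thus there are $c_0<\infty$ and $\rho\in(0,1)$, depending on the anchor, such that
$$
\sum_{|u|>n}|u|\,\mu(u)\le c_0\rho^n. \tag{8}
$$

*Part 1.* Let $v$ be extreme in $R$. It is the least point for some ordered basis. To see this, choose a linear function that is minimized at $v$ and is nonconstant on $R$, pass to its minimizing face, and repeat until only $v$ remains. This is possible because an extreme point lies on the relative boundary of every positive-dimensional face containing it. The chosen functions are linearly independent and can be completed to a basis.

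Take the phrase code of Lemma B.3 for this basis. Let $\pi_u$ be the permutation of $\mathcal C$ induced by $\beta^u$, and let $\mathcal O$ be an orbit of the group generated by these permutations. Restricting every bundle to $\mathcal O$ gives a phrase code for the anchor $(a,b,\mathcal O)$. Its performance is
$$
v_{\mathcal O}=\sum_u\mu(u)\bar g_{\mathcal O}(u),\qquad
\bar g_{\mathcal O}(u)=\frac1{|\mathcal O|}\sum_{x\in\mathcal O}g(u,\beta^u_x).
$$

Follow the rail that is at a given $x\in\mathcal O$ at the first nonnegative cut. Its contexts at successive cuts form an irreducible, doubly stochastic Markov chain on $\mathcal O$, whose stationary law is uniform. Apply the strong law of large numbers to the chain of pairs consisting of the context and the next phrase. Together with (1), it shows that the time average of $g$ along this rail converges almost surely to $v_{\mathcal O}$.

Thus, almost surely, every rail has a limiting average in the finite set $\{v_{\mathcal O}\}$. By Lemma B.4 and bounded convergence, $v$ is a convex combination of these points. They all lie in $R$, and $v$ is extreme, so $v=v_{\mathcal O}$ for some orbit. A compact convex set in finite dimension is the convex hull of its extreme points, which completes Part 1.

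*Part 2.* Fix an anchor with $a,b$ nonempty, and truncate (2):
$$
R_\alpha^{(n)}=\sum_{|u|\le n}\mu(u)\Pi_u .
$$
Let $V_n$ be the set of all bundle vectors $\bar g(u,\beta)$ with $|u|\le n$. Such a vector is determined by the number of times the bundle uses each pair $(w,e)$. Hence
$$
|V_n|\le(Kn+1)^{|\mathcal W||\mathcal E|}.
$$

The hyperplanes $\theta\cdot(y-y')=0$, for distinct $y,y'\in V_n$, divide $\mathbb R^{J+1}$ into at most $(|V_n|^2+1)^{J+1}$ open cells. Within a cell, the minimizer of $\theta$ on each $\Pi_u$ with $|u|\le n$ is unique and constant. Every vertex of $R_\alpha^{(n)}$ is the unique minimizer for an open set of $\theta$, and this set meets a cell. The number of vertices is therefore bounded by a polynomial in $n$, although the number of summands may be exponential.

An extreme point of $R_\alpha$ is the sum of a vertex of $R_\alpha^{(n)}$ and a point of the remaining sum. By (8), the latter has norm at most $g_{\max}c_0\rho^n$. So the extreme points of $R_\alpha$ can be covered by polynomially many balls of radius $O(\rho^n)$.

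By Carathéodory's theorem, a point in a face of $R$ of dimension at most $k$ is a convex combination of $k+1$ extreme points of $R$. By Part 1, these are extreme points of some $R_{\alpha_0},\dots,R_{\alpha_k}$.

Fix these anchors and a common $\rho$ in (8), and discretize the convex weights at scale $\rho^n$. All the resulting combinations are covered by $n^{O(1)}\rho^{-kn}$ balls of radius $O(\rho^n)$. They therefore form a set of Hausdorff dimension at most $k$. Taking the union over the countably many tuples of anchors proves the bound. The two special cases follow with $k=0$ and $k=J-1$.

*Part 3.* Let $\Gamma$ be the additive group generated by the vectors $g(w,e)-g(w,e')$. The vectors of any two paths over the same word differ by an element of $\Gamma$.

Let an edge have endpoints $v\ne v'$, direction $\eta$, and inner normal $\theta$. Suppose that $\theta\cdot y\ne0$ for every nonzero $y\in\Gamma$. The bases $(\theta,\eta)$ and $(\theta,-\eta)$ then define the same canonical paths, so we may use the same phrase code for both. Their least points are the two endpoints. By the proof of Part 1, $v=v_{\mathcal O}$ and $v'=v_{\mathcal O'}$ for two orbits of this code.

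Fix a phrase $u$, and put $y_u=\bar g_{\mathcal O}(u)-\bar g_{\mathcal O'}(u)$. Since phrases are i.i.d., $m$ consecutive copies of $u$ occur with positive probability for every $m$. Over these copies, the average vector of the rails in $\mathcal O$ differs from that of the rails in $\mathcal O'$ by $my_u$.

Lemma B.1 bounds $m|\theta\cdot y_u|$ independently of $m$, so $\theta\cdot y_u=0$. But $|\mathcal O||\mathcal O'|y_u\in\Gamma$, so $y_u=0$. This holds for every phrase and gives $v=v'$, a contradiction.

*Part 4.* By Part 1, $v$ is a finite convex combination of performances of phrase codes with nonempty $a,b$. An encoder can choose among them at random before it starts. It therefore suffices to treat one such code. We may assume $k>\tau+|b|$, since smaller $k$ are covered by enlarging $c_v$.

Let $T$ be the first cut at or after time $|a|$. Define an *ideal path* by choosing a uniform context in $\mathcal C$ at time $T$ and following the code. Its limiting performance is that of the code.

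Divide time into blocks $(t,t+\tau]$. Call a block *good* if $t\ge T$ and there is a cut in $[t+\tau,\,t+k-|b|]$. From $W_1,\dots,W_{t+k}$ and its random choice, the encoder can tell whether the block is good. If it is, the encoder can also compute the ideal path through time $t+\tau$.

On a good block, the encoder copies the ideal path if its current context agrees with it. Otherwise, it uses the $\tau$ moves to reach the ideal context at time $t+\tau$. On other blocks, it makes arbitrary legal moves.

This encoder has look-ahead $k$ and agrees with the ideal path on every good block whose predecessor is good. By (8), the expected fraction of the remaining blocks is $O(\rho^k)+o(1)$. Each differing move changes the total vector by at most $2g_{\max}$, which proves the claim. ∎
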